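\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Memorization in VC Classes and the Limits of Mutual Information Based Bounds on Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound is established on the information that a learning algorithm must reveal when its hypothesis space has small VC dimension. For every $\epsilon\le1/4$ and $d\ge C\log(1/\epsilon)$, a Borel class of VC dimension at most $d$ is constructed on which every proper learning algorithm with risk $\epsilon$ memorizes $\Omega(d/(\epsilon\log(1/\epsilon)))$ training samples. Up to logarithmic factors, this is the entire sample complexity. The known empirical risk minimizer with conditional mutual information (CMI) at most $d\log n+2$ is defined through a well-ordering. Our result shows that no measurable rule can take its place, even a randomized and approximate one. As a consequence, the best rates that information bounds certify for measurable proper learners are determined up to logarithmic factors. The CMI bound gives only $(d/n)^{1/3}$, whereas its individual sample version gives the classical rate $(d/n)^{1/2}$. In the realizable case, the fast-rate CMI bound gives only $(d/n)^{1/2}$ instead of $d/n$. Finally, the gap is shown to remain polynomial for votes of any fixed number of hypotheses.
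\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds control overfitting by the dependence between the training data and the output of a learning algorithm \cite{RZ,XR}. Bu, Zou and Veeravalli \cite{BZV} tightened these bounds by measuring the dependence on each training sample separately. A basic test of this theory is whether it reproduces the classical one. A class of VC dimension $d$ can be learned from $n$ samples with excess risk of order $\sqrt{d/n}$. If some hypothesis has zero risk, the rate is $d/n$ up to a logarithm. Is there always an algorithm for which an information bound certifies these rates?

For unconditional mutual information the answer is no, already for thresholds \cite{BMNSY,LM}. Steinke and Zakynthinou \cite{SZ} therefore introduced conditional mutual information (CMI), and proved that every VC class has an empirical risk minimizer whose CMI is $O(d\log n)$. Later work has concentrated on the remaining logarithm \cite{SZopen,HDMR,HW}. We show that when a learning algorithm is a conditional distribution $P_{W|S}$, as it is throughout this theory, the gap is polynomial in $n$.

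We consider classifiers $h_w:\mathcal X\to\{0,1\}$ indexed by a hypothesis space $\mathcal W$, with loss $\ell(w,(x,y))=\one\{h_w(x)\ne y\}$. The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from a distribution $\mu$ on $\mathcal Z=\mathcal X\times\{0,1\}$. The population and empirical risks are
\begin{equation}
L_\mu(w)\triangleq\E_{Z\sim\mu}[\ell(w,Z)],\quad
L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).
\end{equation}
Let $L_\mu^*=\inf_wL_\mu(w)$, and call $\mu$ \emph{realizable} if $L_\mu(w)=0$ for some $w$. Until Section~\ref{sec:votes}, algorithms are \emph{proper}: the output $W$ lies in $\mathcal W$, as in \cite{XR,BZV}.

Following \cite{SZ}, let $\widetilde Z=(Z_i^0,Z_i^1)_{i\le n}$ consist of $2n$ independent draws from $\mu$. Let $U_1,\dots,U_n$ be independent uniform bits, and set $Z_i=Z_i^{U_i}$. The CMI and its individual sample version are
\begin{equation}
\CMI\triangleq I(W;U\,|\,\widetilde Z),\qquad I_i\triangleq I(W;U_i\,|\,Z_i^0,Z_i^1).
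\end{equation}

\subsection*{Main Contributions and Related Works}

We start from three known bounds on the risk. The second applies the individual sample idea of \cite{BZV} to CMI.

\begin{lemma}[{\cite{SZ} for $B_1,B_3$; \cite{RBTS,ZTL} for $B_2$}]\label{lem:bounds}
For every algorithm and every $\mu$, the risk $\E[L_\mu(W)]$ is at most each of
\begin{align}
B_1&\triangleq\E[L_S(W)]+\sqrt{2\,\CMI/n},\\
B_2&\triangleq\E[L_S(W)]+\frac1n\sum_{i=1}^n\sqrt{2I_i},\\
B_3&\triangleq2\,\E[L_S(W)]+3\,\CMI/n.
\end{align}
\end{lemma}

The following result connects these bounds with VC theory.

\begin{lemma}[{\cite[Theorem 4.12]{SZ}}]\label{lem:SZ}
For every class of VC dimension $d$, there is a map from $\mathcal Z^n$ to the class that minimizes the empirical risk and has $\CMI\le d\log n+2$.
\end{lemma}

The map in Lemma~\ref{lem:SZ} returns the first minimizer in a well-ordering of the class. For an uncountable class it need not be measurable, and so need not define a conditional distribution $P_{W|S}$. One might expect a measurable selection theorem to repair this, since such a theorem supplies an empirical risk minimizer for every Borel class. We prove that no repair exists.

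Our main result, Theorem~\ref{thm:main}, gives a Borel class of VC dimension at most $d$ on which every algorithm with risk $\epsilon$ memorizes $\Omega(d/(\epsilon\log(1/\epsilon)))$ training samples. An observer who knows $\mu$ can list these samples from $W$, without any false positive. In particular, there are classes of VC dimension $O(\log n)$ on which every measurable empirical risk minimizer has $\CMI=\Omega(n/\log^2n)$, against $O(\log^2n)$ in Lemma~\ref{lem:SZ}.

In Theorem~\ref{thm:rates} we deduce the worst-case value of each bound when the algorithm is chosen optimally. Up to logarithmic factors, the values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Bound & Certified rate & True rate\\
\hline
$B_1$, agnostic & $(d/n)^{1/3}$ & $(d/n)^{1/2}$\\
$B_2$, agnostic & $(d/n)^{1/2}$ & $(d/n)^{1/2}$\\
$B_2$ or $B_3$, realizable & $(d/n)^{1/2}$ & $d/n$\\
\hline
\end{tabular}
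\end{center}
Thus individual sample bounds improve polynomially on the square-root CMI bound at the level of learning problems, and not only for particular algorithms.

Steinke and Zakynthinou \cite{SZopen} conjectured that proper learners can attain the optimal rates with $\CMI=O(d)$, in both the agnostic and the realizable case. Haghifam et al.\ \cite{HDMR} refuted the realizable conjecture, using the logarithmic factor in the sample complexity of proper learning \cite{BHMZ}. The first row of the table refutes the agnostic conjecture for measurable learners. Polynomial lower bounds on information were known in stochastic convex optimization \cite{Livni,ADHLR}, where uniform convergence fails in high dimension. In our classes, uniform convergence holds at the usual rate.

The scope of the result should be stated clearly. It does not apply to countable classes, for which the map of Lemma~\ref{lem:SZ} can be taken measurable. It does not apply to \emph{evaluated} CMI, which sees only the losses on $\widetilde Z$, and for which Hanneke and Wang \cite{HW} obtained $O(d)$ in the realizable case. It also leaves open whether unrestricted improper learners can achieve $\CMI=O(d)$.

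The construction draws on several known ideas. Singletons are a standard hard case for proper learning, and the rule of choosing the first consistent pattern is that of \cite{SZ}. We remove cycles from a graph by means of local distributions that are consistent but have no joint extension. This device goes back to Vorob'ev \cite{Vorobev}, and its use here is close in spirit to Otto's acyclic hypergraph covers \cite{Otto}. Convexity in chordal graphs is from \cite{FJ}.

Section~\ref{sec:pre} collects definitions and two lemmas. Section~\ref{sec:main} constructs the class and proves the lower bound. Section~\ref{sec:rates} determines the optimal values of the three bounds, and Section~\ref{sec:votes} treats voting classifiers.

\section{Preliminaries}\label{sec:pre}

We write $[P]=\{1,\dots,P\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

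\begin{definition}
A class is \emph{Borel} if $\mathcal X$ and $\mathcal W$ are standard Borel spaces and $(w,x)\mapsto h_w(x)$ is Borel. A \emph{learning algorithm} is a Markov kernel $P_{W|S}$ from $\mathcal Z^n$ to $\mathcal W$. The kernel need only be universally measurable, and it may depend on the class and on $n$.
\end{definition}

Since the bits $U_i$ are independent of one another and of $\widetilde Z$, the chain rule gives
\begin{equation}\label{eq:chain}
\sum_{i=1}^nI_i\le\CMI\le I(W;S),\qquad I_i\le I(W;Z_i).
\end{equation}
A lower bound on $\sum_iI_i$ therefore applies to the quantities used in \cite{XR}, \cite{BZV} and \cite{SZ} alike. We obtain such bounds by recovering training samples from $W$.

\begin{lemma}\label{lem:decoder}
Let $\mu$ be uniform on a set of $M\ge8n$ examples. Let $\Gamma$ be a Borel map from $\mathcal W$ to subsets of this set, with $\Gamma(W)\subseteq\{Z_1,\dots,Z_n\}$ almost surely. Then
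\begin{equation}
\sum_{i=1}^nI_i\ge0.3\,\E|\Gamma(W)|.
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
f=\log\tfrac32\cdot\one\{Z_i^{U_i}\in\Gamma(W)\}-\log2\cdot\one\{Z_i^{1-U_i}\in\Gamma(W)\}.
\]
Fix $W,Z_i^0,Z_i^1$ and average $e^f$ over a uniform bit in place of $U_i$. The result is $3/4$ if both examples lie in $\Gamma(W)$, and $1$ otherwise. The variational representation of relative entropy thus gives $I_i\ge\E[f]$.

The first indicators sum over $i$ to at least $|\Gamma(W)|$. The example $Z_i^{1-U_i}$ is independent of $W$, so the second indicator has mean $\E|\Gamma(W)|/M$. Finally, $\log\frac32-\frac18\log2>0.3$.
\end{proof}

Our graphs are undirected, have no loops, and may be infinite. Paths and cycles are finite, and are \emph{induced} if they have no chords. The empty set counts as a clique. We write $G-A$ for the graph with the vertices of $A$ deleted.

\begin{definition}
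A \emph{hole} is an induced cycle of length at least four. A graph is \emph{chordal} if it has no holes.
\end{definition}

\begin{lemma}\label{lem:fan}
In a chordal graph, a vertex outside an induced path that is adjacent to both ends is adjacent to every vertex of the path.
\end{lemma}

\begin{proof}
Otherwise, two of its successive neighbors along the path are at distance at least two on the path. The segment between them forms a hole with the vertex.
\end{proof}

\section{A Memorization Bound for VC Classes}\label{sec:main}

The data will be drawn from a large random clique of a chordal graph. We first build the graph so that an algorithm can reach this clique only through the points it has seen. We then define hypotheses that are accurate on the clique only if they reach it through many points.

\subsection{A Chordal Graph with a Hidden Clique}

\begin{proposition}\label{prop:graph}
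For every $P\ge2$ there are a compact metrizable space $V$, a graph $G$ on $V$ with closed edge set, a continuous map $s:V\to[P]$, and a random clique $\omega=(\omega_1,\dots,\omega_P)$ with $s(\omega_p)=p$, such that the following hold.
\begin{enumerate}
\item $G$ is chordal, and adjacent points have different values of $s$.
\item For every $I\subsetneq[P]$ there is a continuous map
\[
\xi_I:\{x\in V:s(x)\notin I\}\to\{0,1\}^{\mathbb N}
\]
that takes equal values at adjacent points of its domain. Its common value on $\{\omega_p:p\notin I\}$ is uniformly distributed and independent of $\omega_I=(\omega_p)_{p\in I}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We define random tuples $\omega^{(0)},\omega^{(1)},\dots$, each with finitely many values, starting from $\omega^{(0)}=(1,\dots,P)$. Each coordinate of $\omega^{(j+1)}$ extends the same coordinate of $\omega^{(j)}$ by some bits. Let $V_j$ be the set of possible coordinates of $\omega^{(j)}$. Let $G_j$ join two distinct points of $V_j$ if they occur together in $\omega^{(j)}$ with positive probability.

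For each hole $H$ of $G_j$, mark one edge $u_Hu_H'$. Draw fresh independent uniform bits $\beta_H$, one for each hole, and $\gamma_I^{(j)}$, one for each $I\subsetneq[P]$. To the coordinate $x=\omega_p^{(j)}$ append the bit $\gamma_I^{(j)}$ for every $I$ with $p\notin I$. For every hole $H$ through $x$, append also the \emph{$H$-bit}
\begin{equation}
\beta_H\oplus\one\{x=u_H\text{ and }u_H'\text{ occurs in }\omega^{(j)}\}.
\end{equation}
This defines $\omega^{(j+1)}$. A clique contains at most two vertices of a hole, and if it contains two, they form an edge of the hole. Their $H$-bits then differ exactly when this edge is marked.

Let $V$ be the inverse limit of the finite sets $V_j$, let $s$ be the projection to $V_0$, and let $\omega$ be the limit of the $\omega^{(j)}$. Join two points of $V$ if their projections are adjacent in every $G_j$. The edge set is closed, $\omega$ is a clique, and adjacent points have different values of $s$.

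Suppose that $G$ has a hole. Adjacency in $G_{j+1}$ implies adjacency in $G_j$, so for large $j$ it projects onto a hole $H$ of $G_j$. Along its projection to $G_{j+1}$, the $H$-bit changes exactly once. This is impossible on a cycle, and so $G$ is chordal.

Let $\xi_I(x)$ be the sequence of bits $\gamma_I^{(j)}$ recorded in $x$. Adjacent points in the domain of $\xi_I$ record the same bits.

For the independence, condition on all randomness used to form $\omega^{(j)}$, and consider the bits appended to the coordinates in $I$. For each hole $H$, these coordinates receive no $H$-bit, one uniform $H$-bit, or a uniform pair of $H$-bits whose parity is determined by $\omega_I^{(j)}$. Different holes use independent bits, and these coordinates do not receive $\gamma_I^{(j)}$. Hence the conditional law of $\omega_I^{(j+1)}$ depends only on $\omega_I^{(j)}$, and $\gamma_I^{(j)}$ is independent of it. By induction, $(\gamma_I^{(0)},\dots,\gamma_I^{(j-1)})$ is uniform and independent of $\omega_I^{(j)}$ for every $j$. Letting $j\to\infty$ proves the second assertion.
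\end{proof}

\subsection{The Hypothesis Class}\label{sec:class}

Fix $N\ge2$. From now on, $G$ is the disjoint union of the graphs of Proposition~\ref{prop:graph} for $P=N,2N,3N,\dots$, and $V$ is its $\sigma$-compact vertex set. We call these graphs the \emph{pieces} of $G$. The \emph{color} of $x$ is the element of $[N]$ congruent to $s(x)$ modulo $N$. Define $N+1$ \emph{patterns} by
\begin{equation}
b_e(x)=\one\{x\text{ has color }e\}\ \ (e\in[N]),\qquad b_{N+1}\equiv0.
\end{equation}
If a labeling $g$ agrees with some pattern on a set $A$, let $e(g,A)$ be the least index of such a pattern.

A hypothesis will be indexed by a clique $w$. It is zero on $w$ and spreads outward, always using the first pattern that fits.

\begin{definition}
Let $w$ be a clique. A pair $(A,z)$ is a \emph{$w$-step} if $A$ is a clique, $z\notin A$ is adjacent to every point of $A$, and the component of $z$ in $G-A$ is disjoint from $w$.
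\end{definition}

\begin{proposition}\label{prop:class}
For every clique $w$ there is a unique $h_w:V\to\{0,1\}$ that vanishes on $w$, agrees with some pattern on each clique, and satisfies
\begin{equation}\label{eq:rule}
h_w(z)=b_{e(h_w,A)}(z)\quad\text{for every $w$-step }(A,z).
\end{equation}
Moreover:
\begin{enumerate}
\item The map $(w,x)\mapsto h_w(x)$ is Borel.
\item Let $K$ be a clique and $D$ a component of $G-K$. If $w$ and $w'$ are disjoint from $D$ and $h_w=h_{w'}$ on $K$, then $h_w=h_{w'}$ on $D$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. There we also show that every finite subset of $V$ lies in a finite \emph{convex} set, that is, a set containing every induced path between two of its points.

\begin{proposition}\label{prop:vc}
The class $\{h_w\}$ has VC dimension at most $4\log_2(3N+3)$.
\end{proposition}

\begin{proof}
Let $Y$ be a shattered set of size $y$, and let $F\supseteq Y$ be finite and convex. A finite chordal graph with nonnegative vertex weights has a clique whose removal leaves components of at most half the total weight \cite{GRE}. So there is a clique $K\subseteq F$ such that every component of the graph induced on $F\setminus K$ contains at most $y/2$ points of $Y$. By convexity, the same holds for every component of $G-K$.

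A clique $w$ meets at most one component of $G-K$. By Proposition~\ref{prop:class}, the restriction of $h_w$ to $Y$ is determined by three things: the pattern on $K$, the part of $Y$ in that component (possibly empty), and the labels on that part. Therefore
\[
2^y\le(N+1)(y+1)2^{y/2}.
\]
Since $y+1\le3\cdot2^{y/4}$, we obtain $2^{y/4}\le3N+3$.
\end{proof}

For cliques $w$ and $K$, define the \emph{attachment} $\att(w,K)$ as the set of $x\in K$ that can be reached from $w$ by a path with no other vertex in $K$. Paths of length zero are allowed.

Every path from $w$ to $K$ first meets $K$ in the attachment. Hence $(\att(w,K),z)$ is a $w$-step for every $z\in K\setminus\att(w,K)$, and \eqref{eq:rule} gives
\begin{equation}\label{eq:att}
h_w=b_{e(h_w,\att(w,K))}\quad\text{on }K.
\end{equation}
The zero pattern comes last in the order. So the index in \eqref{eq:att} can equal $N+1$ only if the attachment contains all $N$ colors.

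\subsection{The Lower Bound}

\begin{theorem}\label{thm:main}
For all integers $v\ge1$ and $N\ge2$, there is a Borel class of VC dimension at most $4v\log_2(3N+3)+1$ with the following property. For every $n$ and every learning algorithm, there are a realizable distribution $\mu$ with finite support and a Borel map $\Gamma$ from $\mathcal W$ to subsets of the support such that
\begin{align}
\Gamma(W)&\subseteq\{Z_1,\dots,Z_n\}&&\text{almost surely},\label{eq:sound}\\
|\Gamma(w)|&\ge vN\big(1-NL_\mu(w)\big)&&\text{for every }w\in\mathcal W.\label{eq:size}
\end{align}
Moreover,
\begin{equation}\label{eq:info}
\CMI\ge\sum_{i=1}^nI_i\ge0.3\,vN\big(1-N\,\E[L_\mu(W)]\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal W$ be the space of tuples $w=(w^1,\dots,w^v)$ of cliques of $G$. Fix a Borel injection $\varphi:\mathcal W\to\mathbb R$. On $\mathcal X=([v]\times V)\sqcup\mathbb Q$, define
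\[
h_w(a,x)=h_{w^a}(x),\qquad h_w(q)=\one\{q<\varphi(w)\}.
\]
The labels on $\mathbb Q$ determine $w$, so $W$ carries the same information as the classifier $h_W$. The dimension bound follows from Proposition~\ref{prop:vc} by adding the dimensions on the $v+1$ parts of $\mathcal X$.

Let $P=8nN$, and let $\omega^1,\dots,\omega^v$ be independent copies of the random clique in the piece with this $P$. Let $\mu$ be uniform on the $vP$ examples $((a,\omega_p^a),0)$. It is realized by $w=(\omega^1,\dots,\omega^v)$. Define
\[
\Gamma(w)=\big\{((a,x),0):a\in[v],\ x\in\att(w^a,\omega^a)\big\}.
\]
This map is jointly Borel in $w$ and the $\omega^a$, because connectivity after deleting finitely many vertices is a Borel relation (see the Appendix).

If $|\att(w^a,\omega^a)|<N$, then \eqref{eq:att} shows that $h_{w^a}$ equals some $b_e$ with $e\le N$ on $\omega^a$. It then errs on a fraction $1/N$ of $\omega^a$. This can happen for at most $vNL_\mu(w)$ indices $a$, which proves \eqref{eq:size}.

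We prove \eqref{eq:sound} first under the joint law of the cliques, the sample and the output. Generate the sample by drawing $n$ index pairs $(a,p)$ independently of the cliques, and condition on these pairs. Fix $a$. Let $I\subsetneq[P]$ be the set of indices drawn with it, and let $A=\omega_I^a$ be the observed part of $\omega^a$. Let $\xi$ be the value of $\xi_I$ on the rest of $\omega^a$.

The output depends on the cliques only through $S$. By Proposition~\ref{prop:graph}, $\xi$ is therefore uniform on $\{0,1\}^{\mathbb N}$ and independent of $(S,W)$.

Let $D^*$ be the set of points in the piece under consideration that are adjacent to every point of $A$ and are connected to $W^a$ in $G-A$. We claim that $\xi_I$ is defined and constant on $D^*$.

Since $W^a$ is a clique, any two points of $D^*$ are joined by an induced path in $G-A$. By Lemma~\ref{lem:fan}, each vertex of this path is adjacent to every point of $A$. Its value of $s$ is therefore outside $I$. Thus the whole path lies in the domain of $\xi_I$, and $\xi_I$ is constant along it. This proves the claim.

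The set $\xi_I(D^*)$ has at most one element and is determined by $(S,W)$. The condition $\xi\in\xi_I(D^*)$ defines an analytic, hence universally measurable, set of triples $(S,W,\xi)$. By Fubini's theorem it has probability zero.

Now suppose that $\att(W^a,\omega^a)$ contains a point $x\notin A$. Then $x\in D^*$ and $\xi_I(x)=\xi$, so this event also has probability zero. Hence \eqref{eq:sound} holds under the joint law.

It follows that \eqref{eq:sound} holds conditionally on almost every value of $(\omega^1,\dots,\omega^v)$. Fix such a value. Lemma~\ref{lem:decoder}, \eqref{eq:chain} and \eqref{eq:size} then give \eqref{eq:info}.
\end{proof}

\begin{corollary}\label{cor:eps}
Let $0<\epsilon\le1/4$ and $d\ge C\log(1/\epsilon)$. There is a Borel class of VC dimension at most $d$ such that, for every $n$, an algorithm with $\E[L_\mu(W)]\le\epsilon$ for all realizable $\mu$ satisfies
\begin{equation}
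\CMI\ge\sum_{i=1}^nI_i\ge\frac{c\,d}{\epsilon\log(1/\epsilon)}
\end{equation}
for some realizable $\mu$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $N=\lfloor1/(2\epsilon)\rfloor$ and $v=\lfloor(d-1)/(4\log_2(3N+3))\rfloor$.
\end{proof}

\begin{remark}
Any hypothesis consistent with $k\ge d$ realizable samples has expected risk $O(d\log(ek/d)/k)$ \cite{BEHW}. Fitting $O((d/\epsilon)\log(1/\epsilon))$ samples and discarding the rest is therefore optimal for CMI, up to a factor $O(\log^2(1/\epsilon))$. Conversely, let $C\log n\le d\le cn/\log n$, and take $\epsilon$ of order $d\log n/n$ in Corollary~\ref{cor:eps}. On the resulting class, every measurable empirical risk minimizer has $\CMI=\Omega(n/\log^2n)$ for some $\mu$.
\end{remark}

\begin{remark}
Measurability enters the proof when the cliques, the sample and the output are placed on one probability space. The obstruction can also be seen directly. All subsets of $\omega$ that contain every color generate the same function on $V$, so the sample identifies a family of hypotheses with zero risk. A well-ordering picks the same member of this family for every such sample, as in the construction of a Vitali set. A measurable rule can single out a member only by using $N$ of its own sample points.
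\end{remark}

\section{Optimal Values of the Information Bounds}\label{sec:rates}

In this section we optimize each bound of Lemma~\ref{lem:bounds} over all algorithms. For $j=1,2$, define
\begin{equation}
R_j(d,n)\triangleq\sup_{\text{class}}\ \inf_{P_{W|S}}\ \sup_\mu\ \big(B_j-L_\mu^*\big),
\end{equation}
where the class ranges over Borel classes of VC dimension at most $d$. Define $R_3(d,n)$ in the same way, with $\mu$ restricted to realizable distributions.

\begin{theorem}\label{thm:rates}
Let $n\ge2$ and $C\log n\le d\le n$. With $\alpha_1=1/3$ and $\alpha_2=\alpha_3=1/2$,
\begin{equation}
c\Big(\frac{d}{n\log n}\Big)^{\alpha_j}\le R_j(d,n)\le C\Big(\frac{d\log n}{n}\Big)^{\alpha_j},\quad j=1,2,3.
\end{equation}
All three lower bounds hold already for realizable distributions.
\end{theorem}

We prove the two sides in turn.

\subsection{Lower Bounds}

Let $v=\lfloor(d-1)/(4\log_2(3n+3))\rfloor$, so that $cd/\log n\le v<n$. Let $N=\lceil(n/v)^{\alpha_j}\rceil$, so that $2\le N\le n$. The class of Theorem~\ref{thm:main} then has VC dimension at most $d$.

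Fix an algorithm, and take $\mu$ from that theorem. If $B_j\ge1/(2N)$, then $B_j\ge(v/n)^{\alpha_j}/4$. Otherwise Lemma~\ref{lem:bounds} and \eqref{eq:info} give
\[
\CMI\ge\sum_iI_i\ge0.15\,vN.
\]
Since $I_i\le\log2$, we have $\sqrt{2I_i}\ge I_i$. Hence $B_j\ge\sqrt{0.3\,vN/n}$ if $j=1$, and $B_j\ge0.15\,vN/n$ if $j\in\{2,3\}$. In every case $B_j\ge c(v/n)^{\alpha_j}$, as required.

By \eqref{eq:chain}, the lower bound for $B_2$ also applies, up to a constant, to the unconditional individual sample bound of \cite{BZV}.

\subsection{A Matching Algorithm}

We use the two-stage method analyzed by Xu and Raginsky \cite{XR}, with a short first stage. Fix $k$ with $d\le k\le n$. For each labeling of $X_1,\dots,X_k$ that the class realizes, select one hypothesis realizing it. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} makes this selection universally measurable. Output a selected hypothesis that minimizes $L_S$, breaking ties by a fixed order on the labelings.

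Let $\Lambda=d\log(ek/d)$, so that $\Lambda\le k$. By Sauer's lemma, at most $e^\Lambda$ hypotheses are selected.

Fix $w^*\in\mathcal W$. One selected hypothesis agrees with $h_{w^*}$ on $X_1,\dots,X_k$. By \cite{BEHW}, it disagrees with $h_{w^*}$ on an independent point with probability at most $C\Lambda/k$. Taking the infimum over $w^*$ gives
\begin{equation}
\E[L_S(W)]\le L_\mu^*+C\Lambda/k.
\end{equation}

Given $Z_1,\dots,Z_k$, the output takes at most $e^\Lambda$ values. Therefore $\CMI\le k\log2+\Lambda\le2k$. By \eqref{eq:chain} and the independence of the samples,
\[
\sum_{i>k}I_i\le I(W;Z_{k+1},\dots,Z_n\,|\,Z_1,\dots,Z_k)\le\Lambda.
\]
We use $I_i\le\log2$ for $i\le k$ and the Cauchy--Schwarz inequality for $i>k$. This gives
\begin{align}
B_1&\le L_\mu^*+C\Lambda/k+2\sqrt{k/n},\\
B_2&\le L_\mu^*+C\Lambda/k+2k/n+\sqrt{2\Lambda/n},\\
B_3&\le2L_\mu^*+C\Lambda/k+6k/n.
\end{align}

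Let $\delta=d\log(en/d)/n$, so that $\Lambda\le n\delta\le n$. Choose $k=\lceil n\delta^{2/3}\rceil$ for $B_1$, and $k=\lceil n\delta^{1/2}\rceil$ for $B_2$ and $B_3$. Then $R_j(d,n)\le C\delta^{\alpha_j}$, which completes the proof of Theorem~\ref{thm:rates}. \hfill$\square$

\begin{remark}
The difference between the first two bounds is the price of memorizing $k$ samples. This price is $\sqrt{k/n}$ in $B_1$ and $k/n$ in $B_2$. Theorem~\ref{thm:main} shows that the memorization cannot be avoided, so no choice of algorithm closes the gap.
\end{remark}

\section{Voting Classifiers}\label{sec:votes}

A majority vote of three empirical risk minimizers attains the optimal realizable rate $d/n$ \cite{AHLZ,RZh}. We now ask whether a small vote can also remove the information cost.

An \emph{$m$-vote learner} is a Markov kernel whose output $W$ consists of $m$ hypotheses from the class and a Boolean rule for combining their labels. The rule may depend on the data, but it must follow the voters when they are unanimous. Risks refer to the combined classifier.

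\begin{proposition}\label{prop:votes}
Let $m\ge1$ and $n\ge2^{m+1}$. There is a Borel class of VC dimension $O(\log n)$ such that every $m$-vote learner satisfies
\begin{equation}
\sum_{i=1}^nI_i+n\,\E[L_\mu(W)]\ge\frac{0.15}{m}\,n^{1/(m+1)}
\end{equation}
for some realizable $\mu$.
\end{proposition}

\begin{proof}
Let $N=\lfloor n^{1/(m+1)}\rfloor$ and $v=1$. Use the piece with $P=8nN^m$. Give each $p\in[P]$ a list $J(p)\in[N]^m$, with every list used equally often. Replace the first $N$ patterns by $b_e(x)=\one\{e\text{ occurs in }J(s(x))\}$. The proofs of Propositions~\ref{prop:class} and \ref{prop:vc} use only that there are $N+1$ Borel patterns, the last of which is zero, so they still apply.

Let $\Gamma(W)$ be the union of the attachments of the $m$ voters to $\omega$. The proof of \eqref{eq:sound} applies to each voter.

If $|\Gamma(W)|<N/m$, then for each voter some $e\in[N]$ is absent from all lists in its attachment. By \eqref{eq:att}, the voters equal $b_{e_1},\dots,b_{e_m}$ on $\omega$, for some $e_1,\dots,e_m\in[N]$. All of them err on the points with list $(e_1,\dots,e_m)$, so $L_\mu(W)\ge N^{-m}$.

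Since $nN^{-m}\ge N$, in either case
\[
0.3\,|\Gamma(W)|+nL_\mu(W)\ge0.3\,N/m.
\]
Lemma~\ref{lem:decoder} and $N\ge n^{1/(m+1)}/2$ complete the proof.
\end{proof}

For a vote of three, the bound $B_3$ is therefore $\Omega(n^{-3/4})$ on a class that such votes learn at rate $O(\log n/n)$. More generally, certifying the realizable rate up to logarithmic factors requires $\Omega(\log n/\log\log n)$ voters. This number is nearly sharp. Boosting fits a realizable sample by a vote of $O(\log n)$ hypotheses, each selected from $O(d)$ training samples \cite{Freund}. By the compression bound of \cite{SZ}, that vote has $\CMI=O(d\log^2n)$.

\section{Conclusions}

We showed that proper learning of a Borel VC class can require memorizing almost as many samples as are needed to learn it. The logarithmic CMI bound for empirical risk minimization therefore depends essentially on a nonmeasurable choice. For measurable proper learners, the individual sample bound recovers the agnostic VC rate up to logarithms and the square-root CMI bound does not. None of the three bounds recovers the realizable rate.

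Two questions remain open. Our classes need $d\ge C\log(1/\epsilon)$, and we do not know the optimal growth of CMI with $n$ for measurable proper learners when $d$ is fixed. We also do not know whether unrestricted improper learners attain the realizable rate with $\CMI=O(d)$.

\appendices
\section{Section \ref{sec:class} Details}

\subsection{Finite Convex Sets}

Every clique is convex. Let $F$ be convex and $x\notin F$. Write $D(x,F)$ for the component of $x$ in $G-F$, and $\partial(x,F)$ for the set of points of $F$ adjacent to this component.

The set $\partial(x,F)$ is a clique. Otherwise, a shortest path through $D(x,F)$ between two of its nonadjacent points would be an induced path leaving $F$.

Call $x$ \emph{addable} to $F$ if it is adjacent to every point of $\partial(x,F)$. In that case $F\cup\{x\}$ is convex. Indeed, an induced path from $x$ to a point of $F$ first enters $F$ at a neighbor of $x$. This must be its second vertex, and the rest of the path lies in $F$.

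\begin{lemma}\label{lem:convex}
Let $F$ be finite and convex, and let $x\in V$. Finitely many successive additions of addable points lead from $F$ to a set containing $x$.
\end{lemma}

\begin{proof}
Assume that $x\notin F$, and let $B$ be its set of neighbors in $F$. Then $B\subseteq\partial(x,F)$ is a clique. Cliques have bounded size in the piece containing $x$, so we may use downward induction on $|B|$.

If $B=\partial(x,F)$, then $x$ is addable. Otherwise choose $a\in\partial(x,F)\setminus B$ and a shortest path $x=x_0,x_1,\dots,x_r,a$ with all $x_i\in D(x,F)$. Every point of $B$ is adjacent to $x$ and to $a$. By Lemma~\ref{lem:fan}, it is adjacent to every $x_i$.

Apply the induction hypothesis to $x_r,x_{r-1},\dots,x_0$ in turn. Each of these either belongs to the current set already, or has at least $|B|+1$ neighbors in it: the points of $B$ and the next vertex of the path.
\end{proof}

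Starting from the empty set, we see that every finite set lies in a finite convex set.

\subsection{Existence and Uniqueness of $h_w$}

Consider a sequence of additions $w=F_0\subset\dots\subset F_r$, with $F_i=F_{i-1}\cup\{z_i\}$. Let $A_i=\partial(z_i,F_{i-1})$, which is the set of neighbors of $z_i$ in $F_{i-1}$. The component of $z_i$ in $G-A_i$ is $D(z_i,F_{i-1})$, so $(A_i,z_i)$ is a $w$-step. Hence \eqref{eq:rule} forces the labels on $F_r$, and uniqueness follows from Lemma~\ref{lem:convex}.

For existence, define $g$ on $F_r$ by $g=0$ on $w$ and $g(z_i)=b_{e(g,A_i)}(z_i)$. A clique whose last added point is $z_i$ lies in $A_i\cup\{z_i\}$. By induction, $g$ is well defined and agrees with a pattern on every clique of $F_r$.

We claim that $g$ satisfies \eqref{eq:rule} for every $w$-step $(A,z)$ contained in $F_r$. Let $K=A\cup\{z\}$ and $A^*=\att(w,K)$. By the definition of a step, $z\notin A^*$, so $A^*\subseteq A$. Let $D$ be the component of $G-A^*$ containing $K\setminus A^*$. It is disjoint from $w$.

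Let $z_t$ be the first added point that lies in $D$. We show that $A^*\subseteq F_{t-1}$. Suppose that $a\in A^*\setminus F_{t-1}$. Since $a$ is adjacent to $z$, and $D$ is disjoint from $F_{t-1}$, we have $a\in D(z_t,F_{t-1})$.

Take a path from $a$ to $w$ with no other vertex in $K$. After $a$, it stays in a component of $G-A^*$ that meets $w$, and so it avoids $D\cup A^*$. Its first vertex in $F_{t-1}$ belongs to $\partial(z_t,F_{t-1})$, and is therefore adjacent to $z_t$. But all neighbors of $z_t$ lie in $D\cup A^*$. This is a contradiction.

Let $e^*=e(g,A^*)$. We show by induction on $i$ that $g(z_i)=b_{e^*}(z_i)$ whenever $z_i\in D$ is adjacent to every point of $A^*$. For such a point, the clique $A_i$ contains $A^*$. Its other points lie in $D$, were added earlier, and are adjacent to every point of $A^*$. Thus $g=b_{e^*}$ on $A_i$. Since $A_i\supseteq A^*$, we get $e(g,A_i)=e^*$, which completes the induction.

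In particular, $g=b_{e^*}$ on $K$ and $e(g,A)=e^*$. This proves the claim.

Given two sequences of additions from $w$, extend the first until it contains all points of the second. By the claim, its labeling obeys every step of the second, so the two labelings agree. Together, these labelings define a function $h_w$ on $V$ with the required properties.

\subsection{Measurability and Locality}

List the points of a clique in increasing order of $s$. The cliques then form a standard Borel space.

For fixed $k$ and $r$, consider the pairs consisting of a tuple $A\in V^k$ and a walk of length $r$ that avoids $A$. They form the intersection of a closed set and an open set in a $\sigma$-compact metrizable space, so they form a $\sigma$-compact set. Projecting to $A$ and the endpoints, and taking the union over $r$, shows that connectivity in $G-A$ is a $\sigma$-compact relation. Hence attachments and $w$-steps are given by Borel conditions.

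We have $h_w(x)=y$ if and only if some finite sequence of $w$-steps derives the label $y$ for $x$ from the zero labels on $w$ by \eqref{eq:rule}. Thus the set $\{(w,x):h_w(x)=y\}$ is analytic for both values of $y$. By Suslin's theorem \cite[Theorem 14.11]{Kechris}, both sets are Borel.

Finally, let $K$, $D$, $w$ and $w'$ be as in the second assertion of Proposition~\ref{prop:class}, and let $x\in D$. Take a sequence of additions that starts from $K$ and reaches $x$.

For each $z_i\in D$, the component of $z_i$ in $G-A_i$ is contained in $D$. So $(A_i,z_i)$ is both a $w$-step and a $w'$-step. The set $A_i$ consists of points of $K$ and earlier added points of $D$. By induction and \eqref{eq:rule}, $h_w(z_i)=h_{w'}(z_i)$ for all such $z_i$, and hence $h_w(x)=h_{w'}(x)$. This completes the proof of Proposition~\ref{prop:class}.

\end{document}
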